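# A short proof that the reduced augmented system in semidefinite programming is well conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh showed that the reduced augmented matrix for the Nesterov-Todd direction has a bounded condition number as interior-point iterates approach a strictly complementary, primal and dual nondegenerate solution. His setting is that the eigenvalues of the scaling matrix split into groups of orders $\sqrt\mu$ and $1/\sqrt\mu$. We give a short, self-contained proof of this theorem. Along each eigenvector of the scaling matrix, the iterate obeys the scalar relations of linear programming. These relations identify the limiting eigenspaces, and they yield the splitting in any wide neighborhood of the central path. The theorem then follows by computing the null space of a limit matrix. An example shows that the splitting hypothesis cannot simply be dropped. Without it, under the remaining hypotheses, the condition number is $O(\lambda_{\max}(XZ)/\lambda_{\min}(XZ))$, and this order is attained.

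**Key words:** Semidefinite programming, interior-point methods, augmented systems, Nesterov-Todd scaling, nondegeneracy, condition number

**AMS Subject classification:** 90C22, 90C51, 65F35.

## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric matrices of order $n$, with $A\bullet B=\mathrm{Trace}(AB)$. Fix $b\in\mathbb R^m$, $C\in\mathcal S^n$ and linearly independent $A_1,\dots,A_m\in\mathcal S^n$. Put $\mathcal AX=[A_1\bullet X\ \cdots\ A_m\bullet X]^T$, so that $\mathcal A^Ty=\sum_k y_kA_k$. The primal and dual semidefinite programs (SDPs), both assumed strictly feasible, are

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.\tag{1}$$

An interior-point iterate $(X,y,Z)$ has $X,Z\succ0$, and we write $\mu=X\bullet Z/n$. Its Nesterov-Todd scaling matrix is the unique $W\succ0$ with $WZW=X$. The search direction [9] is obtained from the augmented system

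$$-W^{-1}\Delta X\,W^{-1}+\mathcal A^T\Delta y=\mathcal R,\qquad \mathcal A\Delta X=R_p,\tag{2}$$

whose right-hand sides will play no role here.

The system (2) typically becomes ill conditioned as $\mu\to0$. Toh [11] used the eigenvalue decomposition of $W^{-1}$ to replace it by a reduced augmented system with coefficient matrix $\mathcal K$. His main theorem [11, Theorem 2.4] states that the condition number of $\mathcal K$ stays bounded near a strictly complementary, primal and dual nondegenerate solution. Cai and Toh [4] developed the same approach for second order cone programming.

The proof in [11] has three ingredients. The first is the splitting of the eigenvalues of $W^{-1}$ into two groups, which goes back to Toh and Kojima [12] and is stated in [11] without proof. The second is the pair of rank conditions of Alizadeh, Haeberly and Overton [1], which are transferred from the eigenvectors of the solution to those of $W$. The third is a conditioning theorem quoted from the technical report [10], which we have not seen.

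Proofs of the splitting came later. Zhang and Lavaei [14, Lemma 3 and Proposition 4] treat feasible iterates in a wide neighborhood of the central path. They estimate the eigenvalues of $X$ and $Z$ and then apply Ando's matrix arithmetic-geometric mean inequality. Chiu and Zhang [5, Lemma 3.1] use the same inequality under a centering condition and the rate assumption $\|X-X^*\|=O(\mu)$. They also bound the condition number of a different reformulation, under a different regularity assumption, by estimating a Schur complement [5, Theorem 3.3 and Lemma 4.1].

In this paper we replace the first two ingredients by one scalar observation, and the third by a null space computation. If $w$ is a unit eigenvector of $W^{-1}$ with eigenvalue $\delta$, then $x=w^TXw$ and $z=w^TZw$ satisfy

$$\delta^2=z/x,\qquad \lambda_{\min}(XZ)\le xz\le\lambda_{\max}(XZ),$$

just as the coordinates of a linear programming iterate do. Strict complementarity forces exactly one of $x$ and $z$ to vanish in the limit, and this determines both the size of $\delta$ and the limiting position of $w$. The proof needs no matrix mean inequality, convergence rate, eigenspace perturbation bound, or estimate for the inverse of a block matrix.

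Several of the ideas are borrowed. The scalar dichotomy is familiar in linear programming [13, Lemma 5.13], and the scaled matrix $V$ used below is standard [9]. Nonsingularity at the solution has been used to study other Newton systems [2, 6], and the null space computation is the usual one for saddle point matrices [3, Section 3]. Our contribution is to show that the scalar argument applies to the eigenvectors of $W$, and that together with a passage to the limit it proves the whole theorem.

Section 2 contains the complete proof. Two supplements follow, which the proof does not use: Section 2.1 treats degenerate solutions, and Section 2.2 treats iterates for which the splitting may fail. Section 3 concludes.

Our notation follows [11]. We put $\bar p=p(p+1)/2$. The map $\mathbf{vec}$ stacks the columns of a matrix, and $\mathbf{tvec}$ stacks those of its upper triangle. The isometry $\mathbf{svec}:\mathcal S^p\to\mathbb R^{\bar p}$ is $\mathbf{tvec}$ with off-diagonal entries multiplied by $\sqrt2$, and $\mathbf{smat}$ is its inverse. We write $[u;v]$ for a stacked vector, $\|\cdot\|$ for the 2-norm and $\kappa$ for the corresponding condition number. Along a sequence, $a=\Theta(t)$ means that $a/t$ lies between two positive constants. For vectors and diagonal matrices this applies to each (diagonal) entry.

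## 2 Reduced augmented system and its condition number

Let $(X^*,y^*,Z^*)$ be an optimal solution of (1), so that $X^*Z^*=0$. Throughout, we assume strict complementarity:

$$p:=\operatorname{rank}X^*,\qquad q:=\operatorname{rank}Z^*=n-p.$$

Thus $X^*+Z^*\succ0$ and $\operatorname{range}X^*=\ker Z^*$. We consider any sequence of iterates, feasible or not, with $(X,Z)\to(X^*,Z^*)$. The sequence index is suppressed.

In [1], primal nondegeneracy means $\mathcal T_{X^*}+\ker\mathcal A=\mathcal S^n$, and dual nondegeneracy means $\mathcal T_{Z^*}+\operatorname{range}\mathcal A^T=\mathcal S^n$. Here $\mathcal T_U$ is the tangent space at $U$ to the symmetric matrices of the same rank, so that $\mathcal T_U^\perp=\{Y\in\mathcal S^n:UY=0\}$. Taking orthogonal complements, the two conditions say respectively that the spaces

$$\mathcal N_P=\{u\in\mathbb R^m:\ X^*(\mathcal A^Tu)=0\},\qquad \mathcal N_D=\{Y\in\mathcal S^n:\ \mathcal AY=0,\ Z^*Y=0\}$$

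are zero.

We now recall the construction of $\mathcal K$. Let $\delta_1\le\dots\le\delta_n$ be the eigenvalues of $W^{-1}$, and let $Q=[w_1\ \cdots\ w_n]$ be an orthogonal matrix of corresponding eigenvectors. Write $Q=[Q_1\ Q_2]$, where $Q_1$ has $p$ columns, and set $d_1=[\delta_1;\dots;\delta_p]$ and $d_2=[\delta_{p+1};\dots;\delta_n]$. Empty blocks are omitted. Define $\mathcal B_{11},\mathcal B_{12},\mathcal B_{22}$ by

$$\mathcal B_{ii}^Tu=\mathbf{svec}\big(Q_i^T(\mathcal A^Tu)Q_i\big),\qquad \mathcal B_{12}^Tu=\sqrt2\,\mathbf{vec}\big(Q_1^T(\mathcal A^Tu)Q_2\big).\tag{3}$$

For a positive vector $\beta\in\mathbb R^p$, define the positive diagonal matrices

$$\mathcal D_{ii}=\mathrm{diag}(\mathbf{tvec}(d_id_i^T)),\qquad \mathcal D_{12}=\mathrm{diag}(\mathbf{vec}(d_1d_2^T)),$$

$$S_{11}=\mathrm{diag}\big(\mathbf{tvec}((d_1+\beta)(d_1+\beta)^T)\big),\qquad E_{11}=S_{11}-\mathcal D_{11},\qquad \Psi=\mathcal D_{11}E_{11}^{-1}.$$

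With $B=\mathcal B_{11}S_{11}^{-1/2}$ and $F=\mathcal B_{12}\mathcal D_{12}^{-1/2}$, the reduced augmented matrix of [11, (15)] is

$$\mathcal K=\begin{bmatrix}\mathcal H&B\\ B^T&-\Psi\end{bmatrix},\qquad \mathcal H=BB^T+FF^T+\mathcal B_{22}\mathcal D_{22}^{-1}\mathcal B_{22}^T.\tag{4}$$

It results from writing (2) in the basis $Q$ and eliminating $\Delta X$ in favor of the unknown $S_{11}^{-1/2}E_{11}\mathbf{svec}(Q_1^T\Delta XQ_1)$. Only the definition (4) is needed below.

We assume throughout that $\beta=\Theta(1)$. This covers any fixed $\beta$. It also covers the choice $\beta_i=\max(1,\max(d_1))$ in [11], since $d_1\to0$ by Lemma 2.1.

The setting of Toh's theorem is the eigenvalue splitting

$$d_1=\Theta(\sqrt\mu),\qquad d_2=\Theta(1/\sqrt\mu).\tag{S}$$

In [11], (S) is presented before the theorem as a consequence of strict complementarity. Section 2.2 shows that it does not follow from that alone, and that the theorem is false if (S) is just omitted. We therefore state it explicitly. We also prove it under the usual wide neighborhood condition

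$$\lambda_{\min}(XZ)\ge\gamma\mu\quad\text{for some fixed }\gamma>0.\tag{C}$$

The following lemma assumes neither condition.

**Lemma 2.1** *(a) Every limit point of $Q_1$ has range equal to $\ker Z^*=\operatorname{range}X^*$.*

*(b) There are numbers $\nu_i$ with $\lambda_{\min}(XZ)\le\nu_i^2\le\lambda_{\max}(XZ)\le n\mu$ such that $\delta_i=\Theta(\nu_i)$ for $i\le p$ and $\delta_i=\Theta(1/\nu_i)$ for $i>p$. In particular, (C) implies (S).*

**Proof.** Let $V=W^{-1/2}XW^{-1/2}=W^{1/2}ZW^{1/2}\succ0$. Then $V^2=W^{-1/2}(XZ)W^{1/2}$ is similar to $XZ$, whose trace is $n\mu$. Hence the Rayleigh quotients $\nu_i=w_i^TVw_i$ obey the stated bounds, and they tend to $0$. The two expressions for $V$ give

$$x_i:=w_i^TXw_i=\nu_i/\delta_i,\qquad z_i:=w_i^TZw_i=\nu_i\delta_i.\tag{5}$$

Take any subsequence along which $Q$ converges, and mark limits by stars. We have $x_i^*z_i^*=0$ by (5), and $x_i^*+z_i^*>0$ because $X^*+Z^*\succ0$. As $X^*,Z^*\succeq0$, each $i$ falls into one of two cases:

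- $x_i^*>0=z_i^*$, and then $w_i^*\in\ker Z^*$ and $\delta_i=\nu_i/x_i\to0$;
- $z_i^*>0=x_i^*$, and then $w_i^*\in\ker X^*$ and $\delta_i=z_i/\nu_i\to\infty$.

The $w_i^*$ are orthonormal, so the first case occurs at most $p$ times and the second at most $q$ times. Since $p+q=n$ and the $\delta_i$ are ordered, the first case occurs exactly for $i\le p$. This proves (a).

By compactness of the orthogonal group, every subsequence contains one of the kind just considered. Hence $x_i=\Theta(1)$ for $i\le p$ and $z_i=\Theta(1)$ for $i>p$ along the whole sequence, and (5) gives (b). $\square$

**Theorem 2.2** (Toh [11, Theorem 2.4]) *Let the iterates converge to a strictly complementary solution that is primal and dual nondegenerate, and let $\beta=\Theta(1)$. If (S) holds, and in particular if (C) holds, then $\limsup\kappa(\mathcal K)<\infty$.*

**Proof.** By (S), $S_{11}$ and $\mathcal D_{12}$ are $\Theta(1)$, while $\Psi\to0$ and $\mathcal D_{22}^{-1}\to0$. So every subsequence has a further subsequence along which $Q$, $S_{11}$ and $\mathcal D_{12}$ converge, the last two to invertible matrices. Let these symbols, and the matrices built from them, now denote the limits. Then

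$$\mathcal K\to\mathcal K^*=\begin{bmatrix}BB^T+FF^T&B\\B^T&0\end{bmatrix}.$$

Since $\kappa$ is continuous at nonsingular matrices, it suffices to show that $\mathcal K^*$ is nonsingular.

The equation $\mathcal K^*[u;v]=0$ says that $B^Tu=0$ and $FF^Tu+Bv=0$. Multiplying the latter by $u^T$ gives $F^Tu=0$. Thus

$$\mathcal K^*[u;v]=0\iff B^Tu=0,\quad F^Tu=0,\quad Bv=0.\tag{6}$$

By (3) and Lemma 2.1(a),

$$\mathcal B_{11}^Tu=0,\ \ \mathcal B_{12}^Tu=0\iff Q_1^T(\mathcal A^Tu)=0\iff u\in\mathcal N_P,\tag{7}$$

$$\mathcal B_{11}\mathbf{svec}(U)=0\iff\mathcal A(Q_1UQ_1^T)=0\iff Q_1UQ_1^T\in\mathcal N_D.\tag{8}$$

Primal nondegeneracy and (7) give $u=0$. Dual nondegeneracy and (8), with $U=\mathbf{smat}(S_{11}^{-1/2}v)$, give $v=0$. $\square$

**Remark.** (a) The bound is uniform. Fix the constants in (S), or $\gamma$ in (C), and the bounds on $\beta$. Then one bound on $\kappa(\mathcal K)$ holds for all such iterates in some neighborhood of $(X^*,Z^*)$. Otherwise we could select a sequence contradicting Theorem 2.2.

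(b) Like the statement in [11], Theorem 2.2 gives no numerical value for the bound.

### 2.1 Degeneracy and the small singular values of the reduced augmented matrix

The experiments in [11, Section 2.1] show $\kappa(\mathcal K)$ growing on degenerate problems. The null space computation above also accounts for this.

**Corollary 2.3** *Let the iterates converge to a strictly complementary solution, with (S) and $\beta=\Theta(1)$. Put $r=\dim\mathcal N_P+\dim\mathcal N_D$. Then the $r$ smallest singular values of $\mathcal K$ tend to $0$, and the others are $\Theta(1)$. If $b\ne0$ and the solution is primal or dual degenerate, then $\kappa(\mathcal K)\to\infty$.*

**Proof.** The equivalences (6)–(8) do not use nondegeneracy. Also, $U\mapsto Q_1UQ_1^T$ maps $\mathcal S^p$ bijectively onto $\{Y\in\mathcal S^n:Z^*Y=0\}$. So every limit point $\mathcal K^*$ of the bounded sequence $\mathcal K$ has nullity $r$, and the first claim follows from continuity of singular values.

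In the limit, $b=\mathcal AX^*=\mathcal B_{11}\mathbf{svec}(Q_1^TX^*Q_1)$. Thus $b\ne0$ forces $\mathcal K^*\neq0$, so $\|\mathcal K\|=\Theta(1)$. The second claim follows. $\square$

### 2.2 Centrality and the condition number of the reduced augmented matrix

We now assume neither (S) nor (C), and measure the loss of centrality by $\chi=\lambda_{\max}(XZ)/\lambda_{\min}(XZ)$. The proof below combines Lemma 2.1 with a saddle point eigenvalue estimate in the spirit of Rusten and Winther [8].

**Theorem 2.4** *Let the iterates converge to a strictly complementary solution that is primal and dual nondegenerate, and let $\beta=\Theta(1)$. Then $\kappa(\mathcal K)=O(\chi)$.*

**Proof.** Put $\rho=\sqrt\chi\ge1$. By Lemma 2.1(b), $\mathcal D_{12}$ and $\mathcal D_{12}^{-1}$ are $O(\rho)$, $S_{11}=\Theta(1)$, $\Psi\to0$ and $\mathcal D_{22}^{-1}\to0$. By (7) and (8), the matrices $[\mathcal B_{11}\ \mathcal B_{12}]^T$ and $\mathcal B_{11}$ are injective at every limit point of $Q$. Hence there are constants $c_1,c_2>0$ such that, eventually,

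$$c_1\rho^{-1}I\preceq\mathcal H\preceq c_2\rho I,\qquad c_1\|v\|\le\|Bv\|\le c_2\|v\|\quad\text{for all }v.$$

In particular, $\|\mathcal K\|=O(\rho)$.

On the $m$-dimensional space of vectors $\xi=[u;0]$ we have $\xi^T\mathcal K\xi\ge c_1\rho^{-1}\|\xi\|^2$. Let $\tau=1/(c_2\rho)$. On the $\bar p$-dimensional space of vectors $\xi=[-\tau Bv;v]$ we have $\|\xi\|^2\le2\|v\|^2$ and

$$\xi^T\mathcal K\xi\le(\tau^2c_2\rho-2\tau)\|Bv\|^2=-\tau\|Bv\|^2\le-\frac{c_1^2}{2c_2\rho}\|\xi\|^2.$$

By the Courant-Fischer theorem [7], $\mathcal K$ has $m$ eigenvalues that are at least $c_1/\rho$, and $\bar p$ eigenvalues that are at most $-c_1^2/(2c_2\rho)$. These are all of its eigenvalues. Thus $\|\mathcal K^{-1}\|=O(\rho)$ and $\kappa(\mathcal K)=O(\rho^2)$. $\square$

The following example shows that this order is attained, even by feasible iterates. Take $n=2$, $m=1$ and

$$A_1=\begin{bmatrix}1&1\\1&0\end{bmatrix},\qquad b=1,\qquad C=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

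The solution $X^*=\mathrm{diag}(1,0)$, $y^*=0$, $Z^*=C$ is strictly complementary. It is primal and dual nondegenerate because $(A_1)_{11}\neq0$. For $0<\epsilon<1$, put $t=\epsilon^4/(1+2\epsilon^3)$ and

$$y=-t,\qquad Z=\begin{bmatrix}t&t\\t&1\end{bmatrix},\qquad W=\begin{bmatrix}\epsilon^{-2}&0\\0&\epsilon\end{bmatrix},\qquad X=WZW=\begin{bmatrix}t\epsilon^{-4}&t\epsilon^{-1}\\t\epsilon^{-1}&\epsilon^2\end{bmatrix}.$$

These iterates are strictly feasible and converge to the solution as $\epsilon\to0$. Since $\mathrm{Trace}(XZ)=\epsilon^2+t\sim\epsilon^2$ and $\det(XZ)\sim\epsilon^6$, we have $\mu\sim\epsilon^2/2$ and $\chi\sim\epsilon^{-2}$. Here $d_1=\epsilon^2$, so (S) fails.

With $\beta=1$ and $s=1/(1+\epsilon^2)$,

$$\mathcal K=\begin{bmatrix}s^2+2/\epsilon&s\\s&-\epsilon^4/(1+2\epsilon^2)\end{bmatrix}.$$

Thus $\|\mathcal K\|\sim2/\epsilon$ and $\det\mathcal K\to-1$, which gives

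$$\kappa(\mathcal K)=\|\mathcal K\|^2/|\det\mathcal K|\sim4\chi\to\infty.$$

## 3 Conclusion and future research

Toh's theorem follows from the scalar identities (5) and the null space formula (6). The same argument proves the eigenvalue splitting for iterates that converge to a strictly complementary solution within a wide neighborhood. It also shows that, given the splitting and $b\ne0$, both nondegeneracy conditions are necessary for a bounded condition number.

Two questions seem worth pursuing.

(a) Can the $r$ small singular values in Corollary 2.3 be deflated cheaply? This might extend the method of [11] to mildly degenerate problems.

(b) Does the scalar argument of Lemma 2.1 also shorten the analysis of the reformulation in [5]?
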